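\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\title{\bf Adjoint Processes and the Value Function in Stochastic Recursive Control with Mixed Delay: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We give a short proof of the theorem of Meng and Shi that relates the adjoint processes of a scalar recursive control problem with mixed delay to the first-order jets of its value function. As in their theorem, the value function is assumed to be continuous and to depend on the initial path only through its endpoint and its moving average, and the third adjoint process is assumed to vanish. The coefficients need only be differentiable in the state, with bounded gradients, and bounded at the origin. The proof rests on one pointwise bound for the Taylor remainder of the Hamiltonian. It uses no variational equation and no moment above the second. It also gives the relation jointly in both state variables, with one null set for all times.

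\vspace{2mm}
\noindent{\bf Keywords:}\quad Recursive utility, mixed delay, adjoint process, value function, superjet

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50

\section{Introduction}

Control problems with delay have an infinite dimensional state, namely the recent history of the system. With mixed delay, the coefficients involve the present value $X$, a moving average $X_1$ and a lagged value $X_2$. The problem is called recursive when its cost is given by a backward stochastic differential equation (BSDE).

Both classical methods of control theory apply to such problems. Chen and Wu \cite{CW12} established the dynamic programming principle for recursive problems with delay, and Larssen and Risebro \cite{LR03} studied when the value function $V$ of a delay problem reduces to a function of $(t,x,x_1)$. \O ksendal and Sulem \cite{OS01} gave a maximum principle with three adjoint processes, the third of which is required to vanish. Shi, Xu and Zhang \cite{SXZ15} extended it to recursive costs and related the adjoint processes to the derivatives of $V$ when $V$ is smooth.

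When $V$ is not smooth, its derivatives are replaced by super- and sub-jets. This goes back to Zhou \cite{Zhou90,Zhou91}; see also \cite[Chapter 5]{YZ99}. Nie, Shi and Wu \cite{NSW16,NSW17} treated recursive costs without delay, and recent extensions cover evolution equations \cite{HLT25} and risk-sensitive costs \cite{DS26}. For scalar systems with mixed delay, the main theorem of Meng and Shi \cite[Theorem 4.1]{MS19} states that
\begin{equation}\label{intro}
D_x^{1,-}V(t,X^*(t),X_1^*(t))\subseteq\{p_1(t)/\gamma(t)\}\subseteq D_x^{1,+}V(t,X^*(t),X_1^*(t))
\end{equation}
along an optimal trajectory. Here $\gamma,p_1,p_2,p_3$ are the adjoint processes. The assumptions are that the coefficients are regular, that $V$ is a continuous function of $(t,x,x_1)$, and that $p_3\equiv0$.

Their proof derives forward and backward variational equations, rescales the adjoint equations, expands the generator to second order and uses fourth moments. The shortest related proof we know is that of \cite{NSW16}, which has no delay. It linearizes the system with four remainder terms and estimates them separately, by moments above the second. Both proofs fix $t$ before discarding a null set, and both quote the dynamic programming principle.

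We prove (\ref{intro}) without linearizing the system. It\^o's formula bounds the first-order error of $V$ by a single term, the Taylor remainder $R$ of the Hamiltonian. Differentiability alone gives
\[
R(r,v)\le a_n(r)|v|+n|v|^2,\qquad a_n\to0\ \mbox{ in }L^2,
\]
where $a_n$ depends neither on the perturbation nor on the time $t$ at which it is made. The Cauchy--Schwarz and Doob inequalities then finish the proof. Under the same assumptions on $V$ and $p_3$, this also yields the relation in the variable $x_1$, which the method of \cite{MS19} does not reach (see Remark 4.2 there).

Several ingredients are borrowed. Comparing $V$ with the cost of the optimal control started from a perturbed state is Zhou's idea. The process to which we apply It\^o's formula is the delayed analogue of the one in \cite{NSW16}. Collecting its drift into a remainder of the Hamiltonian is the usual computation behind sufficient maximum principles, as in \cite{OS01,SXZ15}. The definition of $a_n$ is a Lipschitz regularization, familiar in BSDE theory from \cite{LSM97}. Our contribution is to use this bound in place of all the remainder estimates and of the argument for passing to the limit.

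Sections 2 and 3 set up the problem and prove three standard lemmas, so that no result of \cite{MS19} and no dynamic programming theorem has to be quoted. Section 4 proves the theorem, and Section 5 concludes.

\section{Preliminary Results}

Fix $T,\delta>0$, $\lambda\in\R$ and a nonempty control set $U\subset\R^k$. Let $\C=C([-\delta,0];\R)$, with the supremum norm $\|\cdot\|$. For a continuous path $X$, put
\[
X_{[r]}:=X(r+\cdot)\in\C,\qquad X_1(r):=\int_{-\delta}^0e^{\lambda\tau}X(r+\tau)d\tau,\qquad X_2(r):=X(r-\delta).
\]
Differentiating $X_1(r)=e^{-\lambda r}\int_{r-\delta}^re^{\lambda\rho}X(\rho)d\rho$ gives
\begin{equation}\label{X1}
dX_1=(X-\lambda X_1-e^{-\lambda\delta}X_2)\,dr.
\end{equation}

For $s\in[0,T)$, let $\Omega^s$ be the Wiener space over $[s,T]$, with coordinate process $W$ and augmented filtration $\{\mathcal F_r\}$. Write $\E_r=\E[\,\cdot\,|\mathcal F_r]$. Let $\mathcal U[s,T]$ be the set of $U$-valued progressive functionals of $W$. In the weak formulation of \cite{MS19}, each control is adapted to the filtration of its own Brownian motion. It is therefore almost everywhere such a functional, and the functional determines all the laws that occur below. So nothing is lost by working on $\Omega^s$. We write $\mathcal S^2$ for the continuous adapted processes with $\E\sup_r|\cdot|^2<\infty$, and $L^2_{\mathcal F}$ for the progressive processes with $\E\int|\cdot|^2dr<\infty$.

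For $\varphi\in\C$ and $u\in\mathcal U[s,T]$, the state equation on $[s,T]$ is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=b(r,X,X_1,X_2,u)\,dr+\sigma(r,X,X_1,X_2,u)\,dW,\\
-dY&=f(r,X,X_1,X_2,Y,Z,u)\,dr-Z\,dW,\\
X_{[s]}&=\varphi,\qquad Y(T)=\phi(X(T),X_1(T)).
\end{aligned}\right.
\end{equation}
All processes are scalar, as in \cite{MS19}. We regard each coefficient as a function of $\theta=(x,x_1,x_2,y,z)\in\R^5$ and make the following assumption, which is implied by (H1) and (H2) of \cite{MS19}.

\medskip
\noindent\textbf{(H)} The functions $b,\sigma,f,\phi$ are measurable, and differentiable in $\theta$ with uniformly bounded gradients. At $\theta=0$ they are bounded uniformly in $(r,u)$.
\medskip

Constants $C$ depend only on $T,\delta,\lambda$ and the bounds in (H). Besides basic stochastic calculus, we use two classical facts.

\begin{itemize}
\item Under (H), system (\ref{state}) has a unique solution $(X,Y,Z)\in\mathcal S^2\times\mathcal S^2\times L^2_{\mathcal F}$ \cite{Moh84,PP90}. The same holds when it starts at a later time $t$ from an $\mathcal F_t$-measurable history $\xi$ with $\E\|\xi\|^2<\infty$.
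\item Strict comparison \cite[Theorem 2.2]{EPQ97}: let $Y,Y'$ solve scalar BSDEs on $[s,t]$ with square integrable data and the same Lipschitz generator. If $Y(t)\ge Y'(t)$ a.s.\ and $\PP(Y(t)>Y'(t))>0$, then $Y(s)>Y'(s)$.
\end{itemize}

We denote the solution by $\Theta^{s,\varphi;u}=(X,X_1,X_2,Y,Z)$, with the convention $Z(T)=0$. To treat running and terminal terms together, let $\mu$ be Lebesgue measure plus a unit mass at $T$.

\begin{mylem}\label{stab}
Assume {\rm(H)}. Let $t\in[0,T)$, $\psi,\eta\in\C$, $u\in\mathcal U[t,T]$ and $\hat\Theta:=\Theta^{t,\psi+\eta;u}-\Theta^{t,\psi;u}$. Then
\[
|\hat Y(t)|^2+\E\int_{[t,T]}|\hat\Theta|^2d\mu\le C\|\eta\|^2.
\]
\end{mylem}

\begin{proof}
Let $m(r):=\sup_{t-\delta\le\rho\le r}\E|\hat X(\rho)|^2$. The second moments of $\hat X(r)$, $\hat X_1(r)$ and $\hat X_2(r)$ are at most $Cm(r)$. The It\^o isometry therefore gives $m(r)\le3\|\eta\|^2+C\int_t^rm(\rho)d\rho$, and Gronwall's inequality gives $m(T)\le C\|\eta\|^2$.

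The difference $\hat f$ of the generators satisfies $2\hat Y\hat f\le\frac12|\hat Z|^2+C|\hat Y|^2+|(\hat X,\hat X_1,\hat X_2)|^2$. Hence It\^o's formula for $|\hat Y|^2$ yields
\[
\E|\hat Y(r)|^2+\frac12\E\int_r^T|\hat Z|^2d\rho\le C\|\eta\|^2+C\int_r^T\E|\hat Y|^2d\rho.
\]
Gronwall's inequality completes the proof.
\end{proof}

For $s<t<T$, write $\omega\in\Omega^s$ as $(\omega',\omega'')$, where $\omega'$ is the path up to $t$ and $\omega''\in\Omega^t$ consists of the later increments. Wiener measure is then a product measure, and $\E_t$ is integration in $\omega''$. Each $u\in\mathcal U[s,T]$ has sections $u^{\omega'}:=u(\omega',\cdot)|_{[t,T]}\in\mathcal U[t,T]$. The next lemma is the usual conditioning property (compare \cite{CTT16}).

\begin{mylem}\label{cond}
Assume {\rm(H)}. Let $s<t<T$ and $u\in\mathcal U[s,T]$, and let $\xi$ be an $\mathcal F_t$-measurable history with $\E\|\xi\|^2<\infty$. Then $\Theta^{t,\xi;u}(\omega',\cdot)=\Theta^{t,\xi(\omega');u^{\omega'}}$ for almost every $\omega'$.
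\end{mylem}

\begin{proof}
Fixing $\omega'$ commutes with It\^o integration over $[t,T]$, for almost every $\omega'$. This is clear for step integrands, and it extends to $L^2_{\mathcal F}$ by the isometry and Fubini's theorem, along a subsequence. Thus almost every section of $\Theta^{t,\xi;u}$ is a square integrable solution with data $\xi(\omega')$ and $u^{\omega'}$. Uniqueness gives the claim.
\end{proof}

\section{Problem Statement and the Adjoint Equations}

The cost and the value function are
\[
J(s,\varphi;u):=-Y^{s,\varphi;u}(s),\qquad V(s,\varphi):=\inf_{u\in\mathcal U[s,T]}J(s,\varphi;u).
\]
Both are deterministic, because $\mathcal F_s$ is trivial on $\Omega^s$. Put $\pi\psi:=\big(\psi(0),\int_{-\delta}^0e^{\lambda\tau}\psi(\tau)d\tau\big)$ and $V(T,\psi):=-\phi(\pi\psi)$. We keep the hypothesis that \cite[Section 4]{MS19} places on $V$.

\medskip
\noindent\textbf{(V)} There is a continuous function on $[0,T]\times\R^2$, also denoted by $V$, such that $V(t,\psi)=V(t,\pi\psi)$ for all $(t,\psi)\in[0,T]\times\C$.
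\medskip

Fix $(s,\varphi)$. Let $u^*$ be optimal, that is, $J(s,\varphi;u^*)=V(s,\varphi)$, and write $\Theta^*=\Theta^{s,\varphi;u^*}$. By uniqueness, $\Theta^*=\Theta^{t,X^*_{[t]};u^*}$ on $[t,T]$. The part of dynamic programming that we need has a direct proof.

\begin{mylem}\label{opt}
Assume {\rm(H)} and {\rm(V)}, and let $s<t<T$. For every $\eta\in\C$, almost surely,
\[
V(t,X^*_{[t]}+\eta)\le-Y^{t,X^*_{[t]}+\eta;u^*}(t),\qquad V(t,X^*_{[t]})=-Y^*(t).
\]
\end{mylem}

\begin{proof}
By Lemma \ref{cond}, the right side of the inequality is the cost of the control $(u^*)^{\omega'}\in\mathcal U[t,T]$ from the history $X^*_{[t]}(\omega')+\eta$. This proves the inequality. It remains to show that $V(t,X^*_{[t]})\ge-Y^*(t)$.

Fix $\bar u\in\mathcal U[t,T]$ and let $A:=\{J(t,X^*_{[t]};\bar u)<-Y^*(t)\}\in\mathcal F_t$. Let $u$ equal $\bar u(\omega'')$ on $[t,T]\times A$ and $u^*$ elsewhere. The forward state is unchanged up to time $t$. By Lemma \ref{cond}, $Y^{s,\varphi;u}(t)$ exceeds $Y^*(t)$ on $A$ and equals it off $A$. If $\PP(A)>0$, strict comparison on $[s,t]$ contradicts the optimality of $u^*$. Hence $J(t,X^*_{[t]};\bar u)\ge-Y^*(t)$ a.s.

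By Lemma \ref{stab}, the functions $J(t,\cdot\,;\bar u)$ have a common Lipschitz constant. Choose a minimizing sequence at each point of a countable dense subset of $\C$. Then $V(t,\cdot)$ is everywhere the infimum over this countable family of controls, and the claim follows.
\end{proof}

With $p=(p_1,p_2)$, the Hamiltonian is
\[
H(r,\theta,u,p,q_1,\gamma):=p_1b+p_2(x-\lambda x_1-e^{-\lambda\delta}x_2)+q_1\sigma-\gamma f.
\]
A star denotes evaluation along the optimal trajectory and the adjoint processes. The adjoint equations on $[s,T]$ are
\begin{equation}\label{adj}
\left\{\begin{aligned}
d\gamma&=-H_y^*\,dr-H_z^*\,dW,&\gamma(s)&=1,\\
dp_1&=-H_x^*\,dr+q_1\,dW,&p_1(T)&=-\gamma(T)\phi_x^*,\\
dp_2&=-H_{x_1}^*\,dr+q_2\,dW,&p_2(T)&=-\gamma(T)\phi_{x_1}^*,\\
dp_3&=-H_{x_2}^*\,dr,&p_3(T)&=0.
\end{aligned}\right.
\end{equation}
The first equation reads $d\gamma=\gamma(f_y^*dr+f_z^*dW)$, so $\gamma\in\mathcal S^2$ and $\gamma>0$. The next two form a linear BSDE with bounded coefficients, so $p_i\in\mathcal S^2$ and $q_i\in L^2_{\mathcal F}$ for $i=1,2$. The condition $p_3\equiv0$ means exactly that
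\begin{equation}\label{p3}
H^*_{x_2}=0,\qquad dr\otimes d\PP\mbox{-a.e.}
\end{equation}

Finally, for $w\in\R^2$, the first-order superjet of $V(t,\cdot)$ at $w$ is
\[
D^{1,+}V(t,w):=\big\{\ell\in\R^2:\ V(t,w+\zeta)\le V(t,w)+\langle\ell,\zeta\rangle+o(|\zeta|)\mbox{ as }\zeta\to0\big\}.
\]
The subjet $D^{1,-}V(t,w)$ is defined by the reverse inequality. The partial jets $D_x^{1,\pm}$ and $D_{x_1}^{1,\pm}$ are the subsets of $\R$ defined in the same way with only the indicated variable perturbed.

\section{Relation between the Adjoint Processes and the Value Function}

\begin{mythm}\label{main}
Assume {\rm(H)} and {\rm(V)}. Let $u^*$ be optimal for $(s,\varphi)\in[0,T]\times\C$, let $\gamma,p_1,p_2,p_3$ be given by {\rm(\ref{adj})}, and suppose that $p_3\equiv0$. Put $\chi(t):=(X^*(t),X_1^*(t))$. Then, outside a single null set, for all $t\in[s,T]$,
\begin{align}
D^{1,-}V(t,\chi(t))&\subseteq\{p(t)/\gamma(t)\}\subseteq D^{1,+}V(t,\chi(t)),\label{joint}\\
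D_x^{1,-}V(t,\chi(t))&\subseteq\{p_1(t)/\gamma(t)\}\subseteq D_x^{1,+}V(t,\chi(t)),\label{partial}
\end{align}
and {\rm(\ref{partial})} also holds with $(x_1,p_2)$ in place of $(x,p_1)$.
\end{mythm}

\begin{proof}
If $s=T$, the claim is the terminal condition in (\ref{adj}), so let $s<T$. Define
\[
\mathcal H(r,\theta):=\begin{cases}H(r,\theta,u^*(r),p(r),q_1(r),\gamma(r)),&s\le r<T,\\ -\gamma(T)\phi(x,x_1),&r=T,\end{cases}
\]
and let $R$ be its Taylor remainder along the optimal trajectory:
\[
R(r,v):=\mathcal H(r,\Theta^*(r)+v)-\mathcal H(r,\Theta^*(r))-\langle\mathcal H_\theta(r,\Theta^*(r)),v\rangle,\qquad v\in\R^5.
\]
The quantity to be bounded from above is
\[
\Delta(t,\zeta):=\gamma(t)\big[V(t,\chi(t)+\zeta)-V(t,\chi(t))\big]-\langle p(t),\zeta\rangle,\qquad\zeta\in\R^2.
\]

\emph{Step 1. Reduction to $R$.}

Fix $t\in(s,T)$ and $\zeta\in\R^2$. Since $\int_{-\delta}^0\tau e^{\lambda\tau}d\tau\ne0$, there is a unique affine function $\eta\in\C$ with $\pi\eta=\zeta$, and $\|\eta\|\le C|\zeta|$. Restart the system at time $t$ from $X^*_{[t]}+\eta$, keeping the control $u^*$. A hat denotes the perturbed quantity minus the optimal one. Lemmas \ref{stab} and \ref{cond} give
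\begin{equation}\label{L2}
\E_t\int_{[t,T]}|\hat\Theta|^2d\mu\le C|\zeta|^2.
\end{equation}

Let $N:=p_1\hat X+p_2\hat X_1+\gamma\hat Y$. By (\ref{X1}), (\ref{state}) and (\ref{adj}),
\begin{align*}
d(p_1\hat X)&=\big[p_1\hat b+q_1\hat\sigma-H_x^*\hat X\big]dr+(p_1\hat\sigma+q_1\hat X)\,dW,\\
d(p_2\hat X_1)&=\big[p_2(\hat X-\lambda\hat X_1-e^{-\lambda\delta}\hat X_2)-H_{x_1}^*\hat X_1\big]dr+q_2\hat X_1\,dW,\\
d(\gamma\hat Y)&=\big[-\gamma\hat f-H_y^*\hat Y-H_z^*\hat Z\big]dr+(\gamma\hat Z-H_z^*\hat Y)\,dW.
\end{align*}
Each term in the stochastic integrands is a process in $\mathcal S^2$ times a process in $L^2_{\mathcal F}$. The stochastic integrals are therefore martingales, by the Burkholder--Davis--Gundy inequality. The three drifts add up to $R(r,\hat\Theta)+H^*_{x_2}\hat X_2$, and the last term vanishes by (\ref{p3}). The terminal conditions give $N(T)=-R(T,\hat\Theta(T))$. Lemma \ref{opt} and (V) give $\Delta(t,\zeta)\le-\gamma(t)\hat Y(t)-\langle p(t),\zeta\rangle=-N(t)$. Hence
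\begin{equation}\label{dual}
\Delta(t,\zeta)\le-N(t)=\E_t\int_{[t,T]}R(r,\hat\Theta(r))\,\mu(dr)\qquad\mbox{a.s.}
\end{equation}

\emph{Step 2. A pointwise bound for $R$.}

For $n\ge1$, put
\[
a_n(r):=\sup_{v\ne0}\Big(\frac{R(r,v)}{|v|}-n|v|\Big)^+,\qquad\mbox{so that}\quad R(r,v)\le a_n(r)|v|+n|v|^2.
\]
The supremum may be taken over rational $v$, so $a_n$ is measurable. By (H), we have $|R(r,v)|\le\Lambda(r)|v|$, where $\Lambda:=C(|p|+|q_1|+\gamma)$ and $q_1(T):=0$. Thus $a_n\le\Lambda\in L^2(\mu\otimes\PP)$, and only $|v|\le\Lambda(r)/n$ contributes to the supremum. Since $R(r,v)=o(|v|)$, it follows that $a_n\to0$ pointwise, and then in $L^2(\mu\otimes\PP)$ by dominated convergence.

Let $M_n$ be the continuous version of the Brownian martingale $t\mapsto\E_t\int_{[s,T]}a_n^2\,d\mu$. From (\ref{dual}), the Cauchy--Schwarz inequality and (\ref{L2}), we obtain
\begin{equation}\label{key}
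\Delta(t,\zeta)\le C|\zeta|\sqrt{M_n(t)}+Cn|\zeta|^2\qquad\mbox{a.s.}
\end{equation}

\emph{Step 3. Passage to the limit.}

Both sides of (\ref{key}) are continuous in $(t,\zeta)$. Applying it to rational $t$ and $\zeta$, we see that, outside one null set, it holds for all $n$, all $t\in[s,T]$ and all $\zeta\in\R^2$. Doob's inequality gives $\PP(\sup_tM_n(t)>\varepsilon)\le\varepsilon^{-1}\E M_n(T)\to0$ for every $\varepsilon>0$. Therefore, almost surely,
\[
\limsup_{\zeta\to0}\ \sup_{s\le t\le T}\frac{\Delta(t,\zeta)}{|\zeta|}\le C\inf_n\sup_{s\le t\le T}\sqrt{M_n(t)}=0.
\]
Since $\gamma(t)>0$, this is the right inclusion in (\ref{joint}). If $\ell\in D^{1,-}V(t,\chi(t))$, subtracting the two defining inequalities gives $\langle\ell-p(t)/\gamma(t),\zeta\rangle\le o(|\zeta|)$, which forces $\ell=p(t)/\gamma(t)$. Restricting $\zeta$ to a coordinate axis in these two arguments proves the statements about partial jets.
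\end{proof}

\noindent\textbf{Remark 4.1.} Relation (\ref{partial}) is Theorem 4.1 of \cite{MS19}. We have not used second derivatives of $f$ or $\phi$, continuity of any derivative, or convexity of $U$, all of which are assumed there.

\medskip
\noindent\textbf{Remark 4.2.} In \cite{MS19} the history is perturbed only at its endpoint, so that $\hat X_2=0$ on $[t,t+\delta)$. By (\ref{p3}), this restriction is unnecessary. The affine perturbation $\eta$ keeps the history in $\C$, where $V$ is defined, and moves $x$ and $x_1$ independently. This is why the relation for $p_2$ needs no extra work.

\section{Concluding Remarks}

Under (H), (V) and $p_3\equiv0$, the first-order relation between the adjoint processes and the value function follows from the single inequality (\ref{key}). The delay enters its proof only through (\ref{X1}), the stability estimate, the choice of $\eta$ and the cancellation (\ref{p3}). We have not addressed second-order jets or the separate verification theorem in \cite[Section 5]{MS19}.

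\end{document}
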